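# Coordinate Differences Cannot Exploit Skewed Hessian Spectra: A Tight Separation from Gaussian Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order SGD can perturb its iterate along a Gaussian vector (ZSG) or along one coordinate (ZSC). When the Hessian spectrum is skewed, the known guarantee for ZSG is the better one. This compares two upper bounds, and leaves open whether a better coordinate method could catch up. We prove that none can. Consider objectives in dimension $d$ with condition number $\kappa\le d^{1/7}$ whose Hessian has nuclear norm $O(d\mu)$ everywhere, and let $\rho=\sigma^2/(\mu\varepsilon)$ be the noise level. ZSG reduces the error by a constant factor in $O(d\rho)$ queries, which is optimal. For adaptive randomized coordinate methods, the optimal number is $\Theta(d\sqrt\kappa+d\rho)$ under strong convexity and $\Theta(d\kappa\rho)$ under the Polyak–Łojasiewicz condition. Coordinate methods already attain these rates with no assumption of skew. The lower bounds have no logarithmic loss and extend to sparse perturbations.

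## 1 Introduction

Many large learning problems allow evaluations of the loss but make gradients unavailable or too expensive to store. We study

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi F(x,\xi),\tag{1}$$

where each query draws a sample $\xi$ and returns one finite difference of $F(\cdot,\xi)$. The difference is usually taken along a coordinate (Kiefer & Wolfowitz, 1952) or along a Gaussian vector (Nesterov & Spokoiny, 2017). The two choices give the methods ZSC and ZSG.

The paper *Stochastic Gaussian Zeroth-Order Optimization*, cited below as SGZ, asks why ZSG tends to be faster. For an objective with Hessian $\mathbf M$, it gives the query bounds

$$\text{ZSG: }\ O\Big(\frac{\operatorname{tr}(\mathbf M)\,\sigma^2}{\lambda_{\min}^2\,\varepsilon}\Big),\qquad\text{ZSC: }\ O\Big(\frac{d\,\lambda_{\max}\,\sigma^2}{\lambda_{\min}^2\,\varepsilon}\Big).\tag{2}$$

These bounds do not show that Gaussian queries are more powerful. SGZ assumes quadratic regularity, under which one matrix controls the curvature everywhere. Sampling coordinates according to the diagonal of that matrix already achieves the first bound in (2), as Remark 4.7 explains.

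A real separation must defeat every coordinate method, including those that learn where to sample or probe the function at remote points. We prove such a separation for objectives whose spectrum is skewed at every point, but whose directions of large curvature move with the point.

### 1.1 Literature Review

Guarantees in terms of the Hessian trace or effective rank appear in Yue et al. (2023a), Malladi et al. (2023), Ye et al. (2025) and SGZ. The preprint arXiv:2612.06907 analyzes the two-point method under a pointwise nuclear-norm bound, which is the condition we use. Our upper bound for ZSG belongs to this line of work, and we claim no novelty for it.

Duchi et al. (2015) prove lower bounds for stochastic two-point methods. Dorn et al. (2026) prove an $\Omega(d\min\{d,\sqrt\kappa\})$ bound for exact values. Both results apply to all directions, so neither distinguishes Gaussian from coordinate queries. Peng et al. (2026) study the cost of determinism under a small curvature trace. Hannah et al. (2019) give a lower bound for a restricted family of block coordinate methods. We know of no earlier lower bound showing that ZSG beats all adaptive randomized coordinate methods on a class of strongly convex functions.

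Our proofs borrow several tools:

- The convex instance builds on the maximum function of Nemirovski & Yudin (1983), the tail-average formula of Rockafellar & Uryasev (2000), and the wall functions used in parallel lower bounds (Bubeck et al., 2019).
- The nonconvex instance uses a zero-chain (Carmon et al., 2020; Yue et al., 2023b) with the Bernoulli gating of Arjevani et al. (2023).
- Lemma 4.2 adapts a leave-one-out information bound from adaptive data analysis (Feldman & Steinke, 2018).

### 1.2 Contributions

- **Strongly convex objectives.** Every coordinate method needs $\Omega(d\sqrt\kappa)$ queries on a class that ZSG solves in $O(d)$. Measuring the whole gradient and running an accelerated method is therefore the optimal way to use coordinates on this class.
- **Polyak–Łojasiewicz (PL) objectives.** Both expressions in (2) are exact minimax complexities, the first for arbitrary directions and the second for coordinates. They differ by the full factor $\kappa$.
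- **Sparse directions.** Directions with $q$ nonzero entries reduce either lower bound by at most a factor $q$.

## 2 Notation and Assumptions

Write $\mathbf M(x)=\nabla^2f(x)$ and $f^*=\min f$. The operator norm is $\|\cdot\|$. The nuclear norm $\|\cdot\|_*$ equals the trace for positive semidefinite matrices. The letters $c,C$ denote positive absolute constants that may change between lines, and $o(\cdot)$ refers to $d\to\infty$.

**Assumption 2.1.** The function $f$ is $C^2$, and $\|\mathbf M(x)\|\le L$ and $\|\mathbf M(x)\|_*\le\tau$ for all $x$.

**Assumption 2.2.** We have $f(0)-f^*\le\Delta$, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le\min\{L,\tau\}$.

**Assumption 2.3.** Each $F(\cdot,\xi)$ is $C^1$. Its gradient is unbiased, and $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

Let $\mathcal P$ be the class of problems satisfying these assumptions. Let $\mathcal S\subset\mathcal P$ be the subclass with $\mathbf M(x)\succeq\mu\mathbf I$ everywhere. Put

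$$\kappa=L/\mu,\qquad\rho=\sigma^2/(\mu\varepsilon).$$

Every member of $\mathcal S$ has trace at least $d\mu$. Thus $\tau=O(d\mu)$ is the strongest skew possible there.

## 3 Algorithm Description

A *query* is a triple $(x,u,\alpha)$ with $u\ne0$ and $\alpha\ge0$. The oracle draws a fresh sample $\xi$ and returns

$$\frac{F(x+\alpha u,\xi)-F(x-\alpha u,\xi)}{2\alpha}.$$

For $\alpha=0$ it returns $\langle\nabla F(x,\xi),u\rangle$. We call $x\pm\alpha u$ the *points* of the query.

> **Algorithm 1 (ZSG).** Start at $x^0=0$. At step $t$, draw $u_t\sim\mathcal N(0,\mathbf I_d)$, obtain the answer $y_t$ to the query $(x^t,u_t,\alpha)$, and set $x^{t+1}=x^t-\eta_ty_tu_t$.

ZSC instead takes $u_t=\sqrt d\,e_i$ with $i$ uniform. We state upper bounds for $\alpha=0$, the limit in which SGZ makes its comparison. Our lower bounds allow every $\alpha\ge0$.

**Definition 3.1.** A *$q$-sparse method* is any adaptive randomized algorithm whose directions $u$ have at most $q$ nonzero entries. Its base points $x$, scales $\alpha$, computation and output are unrestricted. A *coordinate method* is a $1$-sparse method. A method *solves* a class if, on every member, its output $\hat x$ satisfies $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$.

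## 4 Main Theoretical Results

We start with two lemmas. The first explains why Gaussian steps need no knowledge of where the curvature lies. Auxiliary results are in Section A, and the remaining proofs are in Sections B–D.

**Lemma 4.1.** *Under Assumption 2.1, for all $x,g\in\mathbb R^d$ and $u\sim\mathcal N(0,\mathbf I_d)$,*

$$\mathbb E f(x-\eta uu^\top g)\le f(x)-\eta\langle\nabla f(x),g\rangle+2\tau\eta^2\|g\|^2.$$

A partial derivative in one coordinate can carry information about all the others. The second lemma limits that information.

Let $\beta=(\beta_i)_{i\in V}$ be i.i.d. in $\{0,\pm1\}$ with $\Pr(\beta_i\ne0)=\pi$. Let $\beta^i$ be $\beta$ with entry $i$ set to zero. Consider a procedure whose steps are determined by its history and are of two kinds:

- A *reveal* shows one new entry of $\beta$.
- A *measurement* shows $a(\beta)$ plus independent $\mathcal N(0,1)$ noise. The function $a$ must satisfy $|a(\beta)-a(\beta^i)|\le\delta$ for all $\beta$ and all unrevealed $i$.

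**Lemma 4.2.** *Suppose there are at most $n$ measurements. Let $\mathbb P$ be the joint law of $\beta$ and the history. Let $\mathbb Q$ be their law when each measurement is instead drawn from its $\mathbb P$-conditional distribution given the history alone. Then*

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le|V|\,\pi n\delta^2/2.$$

**Theorem 4.3.** *Let $\Delta\ge2\varepsilon$. With suitable step sizes, ZSG solves $\mathcal P$ in $O\big(\frac\tau\mu(\log\frac\Delta\varepsilon+\rho)\big)$ queries, and ZSC solves it in $O\big(d\kappa(\log\frac\Delta\varepsilon+\rho)\big)$ queries.*

The lower bounds hold in the following range, where $C_0$ is a sufficiently large absolute constant:

$$C_0\le\kappa\le d^{1/7},\quad\tau\ge C_0d\mu,\quad\Delta\ge15\varepsilon,\quad C_0\le\rho\le e^{d^{1/3}},\quad1\le q\le\sqrt d.\tag{3}$$

**Theorem 4.4.** *Under (3), every $q$-sparse method that solves $\mathcal S$ needs at least $c\,d\sqrt\kappa/q$ queries.*

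The hard function hides $k\asymp\sqrt\kappa$ small groups of coordinates at different heights. Only coordinates above a moving threshold affect its value. The threshold drops to the next group only after most of the current group has been lowered, and finding those coordinates takes $\Omega(d/q)$ queries.

Convexity is the main obstacle, because pushing a hidden coordinate far enough would raise it above the threshold and expose it. We clip each coordinate to prevent this. We then restore convexity with a function that treats all coordinates alike and has small Hessian trace everywhere.

**Theorem 4.5.** *Under (3), every $q$-sparse method that solves $\mathcal P$ needs at least*

$$c\,\frac{d\kappa\rho}{q}=\frac cq\cdot\frac{dL\sigma^2}{\mu^2\varepsilon}$$

*queries.*

The hard instances in both theorems are $C^\infty$.

**Corollary 4.6.** *Assume (3) with $\tau=C_0d\mu$ and $\Delta=15\varepsilon$. The minimax query complexities are as follows, and ZSG attains those for arbitrary directions.*

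| Class | Arbitrary directions | Coordinate directions |
|---|---|---|
| $\mathcal S$ (strongly convex) | $\Theta(d\rho)$ | $\Theta(d\sqrt\kappa+d\rho)$ |
| $\mathcal P$ (PL) | $\Theta(d\rho)=\Theta\big(\frac{\tau\sigma^2}{\mu^2\varepsilon}\big)$ | $\Theta(d\kappa\rho)=\Theta\big(\frac{dL\sigma^2}{\mu^2\varepsilon}\big)$ |

*The last column is unchanged if $\tau$ is increased arbitrarily.*

The nuclear-norm bound therefore gives coordinate methods no benefit. Under strong convexity, the Gaussian advantage is of order $\sqrt\kappa$ at constant $\rho$ and disappears once $\rho\ge\sqrt\kappa$. Under the PL condition it is of order $\kappa$ throughout (3).

**Remark 4.7.** Quadratic regularity implies $\mathbf M(x)\preceq\mathbf A$ for the fixed matrix $\mathbf A=\gamma_u\mathbf M(0)$, where $\gamma_u$ is the upper regularity constant. Suppose the diagonal of $\mathbf A$ is known. Following Nesterov (2012), sample $i$ with probability $p_i=\mathbf A_{ii}/\operatorname{tr}\mathbf A$, and estimate $g$ by $g_ie_i/p_i$. This estimate is unbiased, and its mean squared $\mathbf A$-norm is $\operatorname{tr}(\mathbf A)\|g\|^2$. The proof of Theorem 4.3 then gives this coordinate method the Gaussian rate with $\tau=\operatorname{tr}\mathbf A$. This is why we use a pointwise assumption.

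## 5 Conclusion and Future Work

Gaussian directions turn a skewed Hessian spectrum into a polynomial saving in queries, and no coordinate method can reproduce that saving. A Gaussian step pays for the total curvature wherever it lies. A coordinate method must first locate the curvature, and can be forced to locate it again and again.

Three cases remain open: noise-free oracles, oracles that allow a sample to be reused, and the exact size of the gap for $\kappa>d^{1/7}$.

## A Several Useful Lemmas

Let $\chi$ be the smooth step that equals $0$ for $t\le0$, equals $1$ for $t\ge1$, and equals $(1+e^{1/t-1/(1-t)})^{-1}$ in between. Let $h(t)=\int_{-\infty}^t\chi$. Then $h$ is convex, $0\le h(t)\le\max\{t,0\}$, and $h(t)=t-\frac12$ for $t\ge1$. Moreover,

$$\chi'\le C\chi^{0.99},\qquad\chi\le Ch^{0.99},\qquad(\chi')^2\le C\chi,\qquad\chi^2\le Ch.\tag{4}$$

The first bound follows from $\chi'=\chi(1-\chi)(t^{-2}+(1-t)^{-2})$ on $(0,1)$. Integrating $(\chi^{1.01})'\le C\chi$ gives $\chi^{1.01}\le Ch$. The other bounds follow because $\chi\le1$.

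Let $\Omega$ be smooth and convex on $(-\infty,\bar P)$, where $0<\bar P\le\infty$. Assume $\Omega(0)=\Omega'(0)=0$ and $\Omega'\to\infty$ at $\bar P$. With $\Omega^*\ge0$ its convex conjugate, define

$$\Phi(w)=\min_{t\in\mathbb R}\Big\{\Omega^*(t)+\sum_{i=1}^rh(w_i-t)\Big\},\qquad w\in\mathbb R^r.$$

**Lemma A.1.** *The equations $P=\sum_i\chi(w_i-\theta)$ and $\theta=\Omega'(P)$ have a unique solution, and $t=\theta\ge0$ attains the minimum. The function $\Phi$ is smooth, with $\partial_i\Phi=\chi(w_i-\theta)$, and*

$$0\preceq\nabla^2\Phi\preceq C\mathbf I,\quad\operatorname{tr}\nabla^2\Phi\le Cr^{0.01}P^{0.99},\quad P\le Cr^{0.01}\Phi^{0.99},\quad\|\nabla\Phi\|^2\le C\Phi.$$

*Proof.* The map $P\mapsto P-\sum_i\chi(w_i-\Omega'(P))$ has derivative at least $1$. It is nonpositive at $0$ and positive near $\bar P$. Hence it has a unique root, which is smooth in $w$. Since $P\in\partial\Omega^*(\theta)$, the point $\theta$ is a minimizer, and $\Phi=\theta P-\Omega(P)+\sum_ih(w_i-\theta)$.

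Differentiating gives the gradient. With $a_i=\chi'(w_i-\theta)$, it also gives

$$\nabla^2\Phi=\operatorname{diag}(a)-\frac{\Omega''(P)}{1+\Omega''(P)\sum_ia_i}\,aa^\top.$$

By Cauchy–Schwarz this lies between $0$ and $\operatorname{diag}(a)$. The remaining bounds follow from (4), Hölder's inequality and $\sum_ih(w_i-\theta)\le\Phi$. ∎

We write $\Phi_m$ for $\Phi$ when $\bar P=2m$ and $\Omega$ vanishes on $(-\infty,m]$. Its Hessian trace is at most $Cr^{0.01}m^{0.99}$. At each $w$, one of two cases holds:

- If $P\le m$, then $\theta=0$, and $\Phi_m$ has the value and gradient of $\sum_ih(w_i)$.
- If $P>m$, then more than $m$ entries of $w$ are positive.

We next describe the randomness shared by both hard instances. Let $k$ be even, $s\ge\sqrt d$ and $ks=o(d)$. Independently, each index $i$ receives a level $\ell_i$ and a uniform sign $v_i$. Each level $j\in\{1,\dots,k\}$ has probability $s/d$, and otherwise $\ell_i=0$. Put $I_j=\{i:\ell_i=j\}$ and $I=I_1\cup\dots\cup I_k$.

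The *data of level $j$* are $I_j$ and the signs on it. A labeling is *regular* if $0.9s\le|I_j|\le1.1s$ for all $j\ge1$. This holds with probability $1-o(1)$.

Each instance uses one of two rules for when a point $x$ *passes* level $j$.

- **Rule (a).** Fewer than $d/2$ entries of $x$ are at least $1$, and at most $s/10$ indices $i\in I_j$ have $x_i<1$.
- **Rule (b).** We have $s^{-1}\sum_{i\in I_j}v_i\psi(x_i)>1/16$, for a fixed function $\psi$ with $|\psi|\le3/2$.

**Lemma A.2.** *Let $q\le\sqrt d$ and let $d$ be large. Suppose each labeling defines a function $F$, and each sample contains a bit $b\sim\mathrm{Bernoulli}(p)$ with $p\ge e^{-d^{1/3}}$. Suppose that for each $1\le j\le k/2$ there is a function $F_j$, depending on the labeling only through levels $1,\dots,j$, such that:*

1. *If $x$ passes no level $\ge j$, then $F(\cdot,\xi)$ and $F_j(\cdot,\xi)$ have the same value and gradient at $x$.*
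2. *Given levels $1,\dots,j-1$, a $q$-sparse query to $F_j$ can be simulated as follows. If $b=0$, no data of level $j$ are needed. If $b=1$, it suffices to reveal those data on the support of $u$ and make one measurement with $\delta^2\le Cq/d$.*
3. *For regular labelings, every $x$ that passes no level $\ge k/2$ has $f(x)-f^*>\varepsilon$.*

*Then every $q$-sparse method with $N\le ckd/(qp)$ queries fails with probability greater than $1/3$ on some regular labeling.*

*Proof.* Treat the output as a point queried in round $N+1$. Call a round $t\le N$ *informative* if $b=1$. Let $n=\lfloor c_1d/q\rfloor$, where $c_1\le10^{-3}$ will be chosen below.

**Step 1: blind guesses fail.** Fix at most $d/4$ exceptional indices, of which at most $s/100$ lie in $I_j$. Suppose the other indices join $I_j$ independently with probability in $[s/d,2s/d]$ and have uniform signs. Then a fixed $x$ passes level $j$ with probability at most $e^{-c_2s}$, for an absolute constant $c_2>0$.

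For rule (a), passing requires that at least $d/4$ nonexceptional indices have $x_i<1$. The expected number of these in $I_j$ is at least $s/4$, so Chernoff's bound applies. For rule (b), the exceptional indices contribute at most $0.015s$ to the sum. The rest is a centered sum of bounded independent terms with variance $O(s)$, so Bernstein's inequality applies.

**Step 2: a hybrid run.** Fix $j\le k/2$. Run the method with the same labeling, seed and samples as in the real run, but in two phases.

- The first phase answers with $F_{j-1}$ until a queried point passes level $j-1$. It is empty if $j=1$.
- The second phase starts with that query and answers with $F_j$. It stops after $n$ informative rounds.

The run also stops when the method produces its output. Let $E_j$ be the event that some point queried in this run passes a level $\ge j$. We show that $\Pr(E_j)\le0.01$. At a cost of $o(1)$, we may assume that the levels we condition on contain at most $d/8$ indices.

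Given levels $1,\dots,j$, the hybrid run is independent of the higher levels. By Step 1, it passes a higher level with probability at most $2(N+1)ke^{-c_2s}=o(1)$.

For level $j$ itself, condition on levels $1,\dots,j-1$, the first phase, the seed, the bits and the auxiliary randomness of the simulation. Let $V$ be the set of indices outside those levels, and put $\beta_i=v_i\mathbf 1\{i\in I_j\}$. These variables are i.i.d. with $\pi\in[s/d,2s/d]$. Hypothesis 2 and Lemma 4.2 give

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le sn\delta^2\le Cc_1s.$$

Under $\mathbb Q$, the unrevealed entries keep their prior law given the history. At most $nq\le c_1d$ entries are revealed. More than $s/100$ of them are nonzero with probability at most $e^{-cs}$. By Step 1 and a union bound, the $\mathbb Q$-probability of passing level $j$ is at most $e^{-c_3s}$, where $c_3$ does not depend on $c_1$.

Data processing gives $\mathbb P(E)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2)/\log(1/\mathbb Q(E))$ for every event $E$. For small $c_1$, the true probability of passing level $j$ is therefore at most $0.005$.

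**Step 3: adding the levels.** In the real run, let $t_j$ be the first round in which a queried point passes a level $\ge j$, and put $t_0=1$. Outside $E_j$, hypothesis 1 and induction on the round show that the real and hybrid runs agree until the hybrid stops. If also $t_j\le N+1$, then rounds $t_{j-1},\dots,t_j-1$ contain at least $n$ informative rounds.

By Markov's inequality, with probability at least $0.98$ fewer than $k/4$ of the events $E_1,\dots,E_{k/2}$ occur. On a regular labeling, success implies $t_{k/2}\le N+1$, and then there are at least $nk/4$ informative rounds. If $pN\le nk/40$, this last event has probability at most $0.1$. The average success probability over regular labelings is thus at most $0.12+o(1)$. ∎

## B Proof of Important Lemmas

### B.1 Proof of Lemma 4.1

Assume $g\ne0$. Write $u=a\,g/\|g\|+u_\perp$, where $a\sim\mathcal N(0,1)$ is independent of $u_\perp$. Let $\Pi$ be the projection onto $g^\perp$. The heat equation gives

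$$\mathbb Ef(y+\sqrt t\,u_\perp)-f(y)=\frac12\int_0^t\mathbb E\operatorname{tr}\big(\Pi\,\mathbf M(y+\sqrt r\,u_\perp)\big)\,dr\le\frac{\tau t}2.$$

Condition on $a$, and take $y=x-\eta a^2g$ and $t=\eta^2a^2\|g\|^2$. Since $\|\mathbf M\|\le\tau$,

$$f(y)\le f(x)-\eta a^2\langle\nabla f(x),g\rangle+\tfrac12\tau\eta^2a^4\|g\|^2.$$

Now use $\mathbb Ea^2=1$ and $\mathbb Ea^4=3$. ∎

### B.2 Proof of Lemma 4.2

All conditional laws below are taken under $\mathbb P$. Let $\nu$ be the prior of one entry. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the sum of the mutual informations $\mathcal I(\beta;Y\mid\text{history})$ over the measurements $Y$.

Let $\mathcal D$ be the relative entropy of the posterior of the unrevealed entries with respect to their product prior. Initially $\mathcal D=0$. In expectation, a measurement increases $\mathcal D$ by its mutual information. Revealing $i$ decreases it by $\mathrm{KL}(\mathrm{Law}(\beta_i\mid\text{history})\|\nu)$.

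Let $Z_i$ be the history just before $i$ is revealed, or the final history if $i$ is never revealed. Then

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E\,\mathcal D_{\rm final}+\mathbb E\sum_{i\text{ revealed}}\mathrm{KL}\big(\mathrm{Law}(\beta_i\mid Z_i)\,\|\,\nu\big).$$

Apply tensorization of entropy for product measures to the first term. Apply convexity of relative entropy to the second, noting that $Z_i$ determines whether $i$ is revealed. Every index appears once, so

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\beta_i\mid Z_i,\beta_{-i})\,\|\,\nu\big)=\sum_i\mathcal I(\beta_i;Z_i\mid\beta_{-i}).$$

The $i$-th term is at most the expected relative entropy between the laws of $Z_i$ on the inputs $\beta$ and $\beta^i$. This vanishes when $\beta_i=0$. Otherwise it is at most $n\delta^2/2$, because before $i$ is revealed the two runs differ only in the means of their measurements. ∎

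## C Proof of Main Theorems

The rescaling $F(x,\xi)\mapsto a_1F(a_2x,\xi)$ can match any prescribed $\mu$ and $\varepsilon$. It preserves $\kappa$, $\tau/\mu$, $\Delta/\varepsilon$ and $\rho$. In Sections C.2 and C.3 we may therefore choose $\mu$ and $\varepsilon$ freely. Note that (3) forces $d$ to be large.

### C.1 Proof of Theorem 4.3

Let $r_t=\mathbb Ef(x^t)-f^*$. For $\eta_t\le1/(4\tau)$, Lemma 4.1 and Assumptions 2.2–2.3 give

$$r_{t+1}\le(1-\mu\eta_t)r_t+2\tau\eta_t^2\sigma^2.$$

With $\eta_t=1/(4\tau)$, the error falls to $\varepsilon+\sigma^2/(2\mu)$ in $O(\frac\tau\mu\log\frac\Delta\varepsilon)$ steps.

Now restart the counter, and take $\eta_t=2/(\mu(t+\gamma))$ with $\gamma=8\tau/\mu$. Induction gives $r_t\le\max\{\gamma r_0,8\tau\sigma^2/\mu^2\}/(t+\gamma)$. This is at most $\varepsilon/3$ after $O(\frac\tau\mu(1+\rho))$ steps, and Markov's inequality completes the proof for ZSG.

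For ZSC, $\mathbb Euu^\top=\mathbf I$ and $\mathbb E\|uu^\top g\|^2=d\|g\|^2$. Hence $L$-smoothness gives the same recursion with $dL$ in place of $\tau$. ∎

### C.2 Proof of Theorem 4.4

**Construction.** Let $k\ge4$ be an even integer of order $c\sqrt\kappa$, so that $k\le d^{1/14}$. Set

$$s=\lceil kd^{2/3}\rceil,\qquad R=sk,\qquad\mu=\frac1{1000k^2},\qquad\varepsilon=\frac R{100}.$$

Then $R/d\le2d^{-4/21}$ and $k^2s=o(d)$.

The clipping function $\varphi(t)=t+h(-t)$ is nondecreasing, equals $t$ for $t\ge0$, and is at least $-1/2$. Define

$$w_i(x)=3(k-\ell_i)-\varphi(x_i)\quad(i\in I),\qquad H(x)=\min_t\Big\{\frac{st^2}{60k}+\sum_{i\in I}h(w_i(x)-t)\Big\}.$$

This is the function of Lemma A.1 with $\Omega(P)=15kP^2/s$, evaluated at $w(x)$. Its threshold satisfies $\theta=30kP/s$. Since every $w_i<3k$, we have $\theta\le3k$, $P\le s/10$ and $0\le H\le0.15R$.

Let $B(x)=\Phi_m(-x)$ with $m=Cd^{0.01}R^{0.99}$. By Lemma A.1, we can choose $C$ so that

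$$B(x)=\sum_{i=1}^dh(-x_i)\quad\text{on the open set }\{B<2R\}.\tag{5}$$

Put $W(x)=B(x)+\frac{8R}d\sum_{i=1}^dh(x_i)$ and $y=(W-H)/R$. The instance is

$$f=\frac\mu2\|x\|^2+B+H+R\,h(y),\qquad F(x,\zeta)=f(x)+\langle\zeta,x\rangle,\qquad\zeta\sim\mathcal N\Big(0,\frac{\mu\varepsilon}d\mathbf I\Big).$$

Only $H$ depends on the labeling. The gradient variance is $\mu\varepsilon\le\sigma^2$. Also $f\ge0$ and $f(0)=H(0)\le15\varepsilon$.

**Membership in $\mathcal S$.** Differentiating twice gives

$$\mathbf M=\mu\mathbf I+\nabla^2B+(1-\chi(y))\nabla^2H+\chi(y)\nabla^2W+\frac{\chi'(y)}R(\nabla W-\nabla H)(\nabla W-\nabla H)^\top.$$

The matrix $\nabla^2H$ is a positive semidefinite matrix minus the diagonal matrix with entries $\chi(w_i-\theta)\chi'(-x_i)$ for $i\in I$. If $\chi(y)<1$, then $B\le W<2R$, and (5) gives $\nabla^2B=\operatorname{diag}(\chi'(-x_i))$. This dominates the subtracted matrix. Since $B$ and $W$ are convex, $\mathbf M\succeq\mu\mathbf I$ everywhere.

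Where $\chi'(y)\ne0$ we have $B<2R$, so Lemma A.1 gives $\|\nabla W\|^2+\|\nabla H\|^2\le CR$. Every term of $\mathbf M$ therefore has bounded norm. The condition number is at most $Ck^2$, which is at most $\kappa$ by the choice of $k$.

By Lemma A.1, the terms other than $\mu\mathbf I$ have total trace at most

$$C\big(d^{0.01}m^{0.99}+d^{0.01}s^{0.99}+R+1\big)\le Cd(R/d)^{0.98}\le Cd^{0.82}.$$

Since $d\mu\ge10^{-3}d^{6/7}$, we obtain $\operatorname{tr}\mathbf M\le2d\mu$.

We now apply Lemma A.2 with rule (a) and $p=1$. Define $F_j$ by keeping only levels $1,\dots,j$ in $H$. Write $H_j$ and $\theta_j$ for the resulting value and threshold.

**Hypothesis 1.** Suppose $x$ does not pass level $j$. There are two cases.

If at least $d/2$ entries of $x$ are at least $1$, then $W\ge2R$ and $y\ge1$. The function $H+Rh(y)$ then has the value and gradient of $W-R/2$. The same holds with $H_j$ in place of $H$.

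Otherwise, more than $s/10$ indices in $I_j$ have $w_i\ge3(k-j)-1$. We claim that

$$\theta_j\ge3(k-j)-2.\tag{6}$$

If not, each of those indices contributes $1$ to $P$. Then $\theta_j=30kP/s>3k$, a contradiction.

Every index of a higher level has $w_i\le3(k-j)-\frac52<\theta_j$. Adding these indices changes neither the equations of Lemma A.1 nor the value and gradient of $H_j$.

**Hypothesis 2.** Remove one index $l$ from $I_j$. The threshold cannot increase, so no other term of $P$ decreases. Hence $P$ falls by at most $1$, and the threshold falls by at most $30k/s$. The value $H_j$ changes by at most $3k$, so $y$ changes by at most $3/s$.

For $i\ne l$, the $i$-th partial derivative of the truncated objective is

$$\mu x_i+\partial_iB+(1-\chi(y))\,\partial_iH_j+\chi(y)\,\partial_iW.$$

Here $|\partial_iW|\le2$, and $\partial_iH_j$ is either zero or $-\varphi'(x_i)\chi(w_i-\theta_j)$. Removing $l$ therefore changes this derivative by at most $Ck/s$, at every point.

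The mean answer to a query is the average derivative along $u$ over a segment. For $l$ outside the support of $u$, it changes by at most $C\sqrt q\,\|u\|k/s$. The noise has variance $\mu\varepsilon\|u\|^2/d$. After normalization, the answer is a measurement with

$$\delta^2\le\frac{Cqk^2d}{s^2\mu\varepsilon}\le\frac{Cqk^3d}{s^3}\le\frac{Cq}d.$$

**Hypothesis 3.** Let $x^\circ$ equal $3k$ on $I$ and $0$ elsewhere. There $B=H=0$. For a regular labeling,

$$f^*\le f(x^\circ)\le\frac\mu2(1.1ks)(9k^2)+W(x^\circ)\le0.005R+o(R).$$

Suppose $x$ does not pass level $k/2$. In the first case of hypothesis 1, $f(x)\ge R$. In the second, (6) gives $\theta\ge k$, so $f(x)\ge H(x)\ge R/60$. In both cases $f(x)-f^*>\varepsilon$.

Lemma A.2 now gives the lower bound $ckd/q\ge cd\sqrt\kappa/q$. ∎

### C.3 Proof of Theorem 4.5

**Construction.** Let $k\ge8$ be an even integer of order $c\kappa$, so that $k\le d^{1/7}$. Set $s=\lceil\sqrt d\rceil$, $m=k^2s$ and $\varepsilon=sk/4$. Define

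$$\psi(t)=t-h(t-1)+h(-t-1),\qquad z_j(x)=\frac1s\sum_{i\in I_j}v_i\psi(x_i),\qquad z_0=1.$$

The function $\psi$ is odd, with $\psi'(t)=1-\chi(|t|-1)$ and $|\psi|\le3/2$.

Let $A(t)=\chi(8t-1)$ and $D(t)=h(2-4t)/16$. The function $A$ vanishes for $t\le1/8$ and equals $1$ for $t\ge1/4$. The function $D$ is convex, has slope $-1/4$ for $t\le1/4$, and vanishes for $t\ge1/2$. With $\Phi_m$ acting on $\mathbb R^{2d}$, put

$$G(z)=\sum_{j=1}^k\big[1-A(z_{j-1})(1-D(z_j))\big],\qquad K(x)=\Phi_m(x-\mathbf 1,-x-\mathbf 1)+\frac{\|x\|^2}{2k},$$

$$f(x)=s\,G(z(x))+K(x).$$

When checking membership in $\mathcal P$, we assume a regular labeling. Then $|z_j|\le2$, so $D(z_j)$ and every term of $G$ lie in $[0,1]$. In particular $f\ge0$ and $f(0)\le4\varepsilon$.

**The spectrum.** The matrix $\nabla^2G$ is tridiagonal with bounded entries. The partial derivatives of $G$ are bounded, and the Jacobian of $z$ has squared norm at most $1.1/s$. Thus the Hessian of $sG(z(x))$ has bounded norm and is supported on at most $1.1ks$ coordinates. By Lemma A.1,

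$$\|\mathbf M\|\le C,\qquad\|\mathbf M\|_*\le d/k+Cks+Cd^{0.01}m^{0.99}\le2d/k.$$

**The PL inequality.** Let $P$ be the quantity of Lemma A.1 for $\Phi_m$. We distinguish three cases.

*Case 1: $P>m$.* At least $m-1.1ks\ge m/2$ indices outside $I$ have $|x_i|>1$. For them, neither term of $\partial_iK$ has sign opposite to $x_i$, so $|\partial_if|\ge1/k$. Hence $\|\nabla f\|^2\ge s/2$.

*Case 2: $P\le m$ and some $z_j<1/4$.* For the first such $j$ we have $A(z_{j-1})=1$, so $\partial_jG\le-1/4$. Suppose a fraction $a$ of $I_j$ has $v_ix_i\le1$. Then $z_j\ge(|I_j|/s)(1-2.5a)$, which forces $a>0.28$. Each of these at least $s/4$ indices satisfies

$$v_i\,\partial_if\le-\tfrac14\big(1-\chi(|x_i|-1)\big)-\chi(|x_i|-1)+\tfrac1k\le-\tfrac18.$$

Hence $\|\nabla f\|^2\ge s/256$.

In both cases we bound $f$ as follows. The partial derivatives of $sG(z(x))$ are bounded, and they vanish unless $i\in I$ and $|x_i|<2$. Since $K$ is $(1/k)$-strongly convex and $K(0)=0$,

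$$K(x)\le\langle\nabla K(x),x\rangle-\frac{\|x\|^2}{2k}\le\|\nabla f\|\,\|x\|-\frac{\|x\|^2}{2k}+Cks\le\frac k2\|\nabla f\|^2+Cks.$$

As $sG\le sk$ and $\|\nabla f\|^2\ge cs$, it follows that $f-f^*\le Ck\|\nabla f\|^2$.

*Case 3: $P\le m$ and all $z_j\ge1/4$.* Here $f$ has the value and gradient of

$$\hat f(x)=s\sum_{j=1}^kD(z_j(x))+\sum_{i=1}^dh(|x_i|-1)+\frac{\|x\|^2}{2k}.$$

This function is globally $(1/k)$-strongly convex. Indeed, $D$ is convex with $|D'|\le1$, and $|\psi''(t)|=\chi'(|t|-1)$, so the second sum offsets the negative curvature of the first.

A minimizer of the coercive function $f$ is stationary, so it lies in Case 3. Its gradient for $\hat f$ vanishes too, and therefore $f^*=\min\hat f$. Strong convexity gives $f-f^*\le\frac k2\|\nabla f\|^2$ in this case.

Thus Assumption 2.2 holds with $\mu=c/k$. By the choice of $k$ and $C_0$, the condition number is at most $\kappa$ and the nuclear norm is at most $C_0d\mu$.

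**The samples.** Let $\xi=(b,\zeta)$, where $b\sim\mathrm{Bernoulli}(p)$ and $\zeta\sim\mathcal N(0,\mathbf I_k)$ are independent. Define

$$\omega_j(z)=A(z_{j-1})\Big[1-\chi\Big(\sum_{l\ge j}\chi(16z_l-1)\Big)\Big],$$

$$F(x,\xi)=f(x)+\frac s4\sum_{j=1}^k\omega_j(z)\Big[\Big(1-\frac bp\Big)z_j+\frac bp\,\zeta_j\Big].$$

The added term has mean zero.

If $\omega_j>0$, then $z_{j-1}>1/8$ and $z_l<1/8$ for all $l\ge j$. So at most one $\omega_j$ is nonzero at any point. The others are nonnegative functions at a zero, so their gradients vanish too.

When $\omega_j>0$, its inner sum is less than $1$, and (4) gives $\sum_{l\ge j}\chi'(16z_l-1)^2\le C$. Hence $\|\nabla_z\omega_j\|\le C$, and the gradient variance is at most $Cs/p$. Since $\mu\varepsilon\ge cs$, the choice $p=C/\rho\le1$ makes this variance at most $\sigma^2$.

**Hypotheses 1 and 2.** We apply Lemma A.2 with rule (b), and now allow any labeling. Suppose $z_l\le1/16$ for all $l\ge j$. Then:

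- For $l>j$, the $l$-th term of $G$ equals $1$, and $\omega_l=0$.
- The terms with $l<j$ depend only on levels below $j$.
- We have $\omega_j=A(z_{j-1})$ and $D(z_j)=D(0)-z_j/4$.

The same statements hold for first derivatives. Thus $F$ agrees in value and gradient with

$$F_j(x,\xi)=\tilde F_j(x,b,\zeta_1,\dots,\zeta_{j-1})-\frac{sb}{4p}\,A(z_{j-1}(x))\,\big(z_j(x)-\zeta_j\big),$$

where $\tilde F_j$ involves only levels below $j$. We define $F_j$ by this formula at every $x$.

If $b=0$, no data of level $j$ appear. If $b=1$, the data on the support of $u$ determine $z_j(x+tu)-z_j(x)$ for all $t$. The answer can then be computed from the single measurement $z_j(x)-\zeta_j$. This measurement has $\delta=1.5/s$, so $\delta^2\le C/d$.

**Hypothesis 3.** Let $x^\circ_i=v_i$ on $I$ and $x^\circ_i=0$ elsewhere. For a regular labeling $G(z(x^\circ))=0$, so $f^*\le0.55s$. If $x$ passes no level $\ge k/2$, then the last $k/2$ terms of $G$ equal $1$. Hence $f(x)-f^*\ge sk/2-s>\varepsilon$.

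Lemma A.2 now gives the lower bound $ckd/(qp)\ge cd\kappa\rho/q$. ∎

## D Proof of Main Corollary

**Upper bounds.** Theorem 4.3 gives three of the four entries. For coordinate methods on $\mathcal S$, query all $d$ partial derivatives at a point. This gives an unbiased gradient estimate with variance at most $\sigma^2$. On an $L$-smooth, $\mu$-strongly convex function, the multistage accelerated method of Ghadimi & Lan (2013) reaches expected error $\varepsilon/3$ with $O(\sqrt\kappa\log(\Delta/\varepsilon)+\rho)$ such estimates. Neither coordinate upper bound uses $\tau$.

**Lower bounds.** In view of Theorems 4.4 and 4.5, it remains to prove the standard $\Omega(d\rho)$ bound on $\mathcal S$ for arbitrary directions. Let $\gamma=20\mu\varepsilon$, draw $w\sim\mathcal N(0,\frac\gamma d\mathbf I)$ once, and take

$$F(x,\zeta)=\frac\mu2\|x\|^2-\langle w+\zeta,x\rangle,\qquad\zeta\sim\mathcal N\Big(0,\frac{\sigma^2}d\mathbf I\Big).$$

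With probability $1-o(1)$ the initial gap is at most $15\varepsilon$, so the problem lies in $\mathcal S$.

Each query is one linear measurement of $w$ with Gaussian noise. After $N\le d\rho/20$ queries, the posterior is Gaussian, and its precision matrix has trace $d^2/\gamma+Nd/\sigma^2\le2d^2/\gamma$. At least half of the eigenvalues of that matrix are therefore at most $4d/\gamma$.

By Anderson's inequality, the error $\|\mu\hat x-w\|^2/(2\mu)$ stochastically dominates $\gamma/(8\mu d)$ times a chi-squared variable with $\lceil d/2\rceil$ degrees of freedom. This quantity concentrates at $1.25\varepsilon$, so the method fails with probability $1-o(1)$. ∎
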